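\documentclass[journal,9pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}

\newcommand{\A}{\boldsymbol{\mathcal{A}}}
\newcommand{\Hop}{\boldsymbol{\mathcal{H}}}
\newcommand{\Kop}{\boldsymbol{\mathcal{K}}}
\newcommand{\Mop}{\boldsymbol{\mathcal{M}}}
\newcommand{\PT}{\mathcal{P}_T}
\newcommand{\PTp}{\mathcal{P}_T^{\bot}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inc}[1]{\|#1\|_{\mathrm{inc}}}
\newcommand{\dr}{\delta^{\mathrm{rank}}}
\newcommand{\ds}{\delta^{\mathrm{sparse}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Separate Restricted Isometries Suffice for\\ Low Rank and Sparse Matrix Reconstruction}
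\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a linear operator which is nearly isometric on low rank matrices and, separately, on sparse matrices also demixes a typical sum of the two. No condition coupling the two models is needed, and the operator may be deterministic. If the isometry properties hold at rank $Ck\log n$ and sparsity $Cs$, then principal component pursuit with its standard weight recovers, with high probability, an $n\times n$ matrix of rank $k$ with random singular vectors together with about $s$ randomly placed entries of arbitrary value. Recovery is stable under noise, and a restarted momentum method converges to the solution linearly. The logarithm is necessary for this program. The randomness of the singular vectors is also necessary: we construct operators with both isometry properties for which the program fails at a perfectly incoherent rank one matrix, whatever the weight.
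\end{abstract}

\section{Introduction}\label{sec:intro}

Compressive video, hyperspectral imaging and sensing with faulty detectors all ask us to split a few linear measurements into a low rank part and a sparse part. We study this task in the following form.

\textsc{Problem}. {\it Let $\A:\R^{n\times n}\to\R^p$ be a linear operator and let $B\in\R^{p\times N}$, with $N\le n^2$, have columns $b_1,\dots,b_N$. From}
\begin{align}
y=\A L^\ast+Bm^\ast+\varepsilon, \label{eq:obs}
\end{align}
{\it where $L^\ast$ has rank at most $k$, $m^\ast$ is sparse and $\varepsilon$ is noise, estimate $L^\ast$ and $m^\ast$.}

The main case is $B=\A$. Then $m^\ast$ is a sparse matrix $M^\ast$ and $y=\A(L^\ast+M^\ast)+\varepsilon$. The case $B=I$ describes gross errors in the measurements.

\subsection{Isometries for a single model}

Each component alone is governed by a restricted isometry property (RIP) \cite{CT05,RFP10}. For $K\le n$ and $S\le N$, let $\dr_K(\A)$ and $\ds_S(B)$ be the least constants with
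\begin{align*}
\big|\|\A X\|_2^2-\|X\|_F^2\big|\le\dr_K(\A)\|X\|_F^2,\qquad
\big|\|Bz\|_2^2-\|z\|_2^2\big|\le\ds_S(B)\|z\|_2^2
\end{align*}
for all $X$ of rank at most $K$ and all $z$ with at most $S$ non-zero entries. A small constant guarantees efficient recovery within the corresponding model, regardless of how the operator was produced.

\subsection{Combining the two models}

Waters, Sankaranarayanan and Baraniuk \cite{sparcs} and Kyrillidis and Cevher \cite{KC12} sought the same kind of guarantee for $L^\ast+M^\ast$. Their algorithms, SpaRCS and \textsc{Matrix ALPS}, are intended for any operator that has both properties. The analysis in \cite{KC12}, however, uses two further assumptions. One is that a mixed constant, which measures the correlation between the images of low rank and of sparse matrices, is small. The other is that all iterates remain incoherent, which those authors point out they cannot ensure.

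The other guarantees known to us either draw the operator at random or couple the two models by assumption. The identity operator is treated in \cite{CSPW11,CLMW11}. Wright, Ganesh, Min and Ma \cite{WGMM13} handle uniformly random projections of dimension $O((kn+s)\log^2n)$, where $s$ is the sparsity. The deterministic result of \cite{GMWM12} allows only $O(\sqrt n)$ of the $n^2$ measurements to be removed. Tanner and Vary \cite{TV23} assume an RIP on the set of sums, and \cite{ANW12} assumes restricted strong convexity on sums. McCoy and Tropp \cite{MT14} place one model in a uniformly random orientation relative to the other. Random column signs extend the sparse RIP to other sets \cite{KW11,ORS18}, but they change the operator.

This leaves open whether the two separate properties are enough. They are plainly not enough for two low rank components, or for two sparse ones, since both could be measured by the same operator.

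\subsection{Contributions}

We prove that they are enough for one component of each kind.
\begin{itemize}
\item For every fixed pair $(\A,B)$ with small constants at rank $Ck\log n$ and sparsity $C(s+\log n)$, a convex program recovers a generic signal exactly, and stably under noise (Theorem \ref{thm:main}). A momentum method converges linearly under the same hypotheses (Theorem \ref{thm:alg}).
\item ``Generic'' cannot be weakened to ``incoherent''. The mixed constant can be at least one while both separate constants are small. At the orders $4k$ and $4s$ used in \cite{KC12}, an incoherent $L^\ast$ and a randomly supported $M^\ast$ need not even be identifiable (Theorem \ref{thm:neg}). The factor $\log n$ is necessary for our program (Proposition \ref{prop:log}).
\end{itemize}
The main tool is a way to keep an iteration incoherent when the operator supplies no randomness. We bound the Lipschitz constant of each iterate as a function of the singular vectors of $L^\ast$. This makes the iterate as incoherent as a Gaussian matrix, which in turn bounds the Lipschitz constant of the next iterate.

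Section \ref{sec:pcp} describes the program and the signal model, and Section \ref{sec:main} gives the main theorem and its ingredients. Section \ref{sec:alg} treats acceleration and Section \ref{sec:neg} the counterexamples. Proofs are in the Appendix.

\textbf{Notation:} We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\ast$ for the spectral, Frobenius and nuclear norms. Pairs carry the Euclidean norm $\|\cdot\|_2$, and all Lipschitz constants refer to Euclidean or Frobenius norms. The matrix $B_\Gamma$ consists of the columns indexed by $\Gamma$. For $x=(L,m)$ we put $\Mop x=\A L+Bm$, and $x^\ast=(L^\ast,m^\ast)$. A random vector $X$ is \emph{$a$-subgaussian} if $\Prob(|\ip{v}{X}|>t)\le2e^{-t^2/a^2}$ for all unit vectors $v$ and all $t>0$. Throughout, $n\ge2$ and $k\ge1$.

\section{Principal Component Pursuit}\label{sec:pcp}

Given $\zeta\ge\|\varepsilon\|_2$, we use the program of \cite{CLMW11,WGMM13} with its usual weight:
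\begin{align}
\text{minimize}\quad R(x):=\|L\|_\ast+\frac1{\sqrt n}\|m\|_1\quad\text{subject to}\quad\|y-\Mop x\|_2\le\zeta. \label{eq:pcp}
\end{align}
As in the average-case theory of sparse recovery \cite{Tropp08,CP09}, the operator is fixed and the signal is random.

Let $U,V\in\R^{n\times k}$ have orthonormal columns. A function of $(U,V)$ is \emph{odd} if it is odd in $U$ or odd in $V$. A random pair $(U,V)$ is \emph{$\beta$-generic} if every odd $1$-Lipschitz real function $f$ satisfies
\begin{align}
\Prob\big(|f(U,V)|>t\big)\le2e^{-nt^2/\beta^2}\qquad\text{for all }t>0. \label{eq:generic}
\end{align}

\textsc{Signal model}. {\it We have $L^\ast=U\Sigma V^T$, where $(U,V)$ is $\beta$-generic and $\Sigma$ is any positive semidefinite $k\times k$ matrix. The vector $m^\ast$ is obtained from any $m^\circ\in\R^N$ by keeping each entry with probability $\rho$, independently of everything else, and setting the others to zero. We put $s=\rho N$. Both $\Sigma$ and $m^\circ$ may depend on $(U,V)$.}

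Thus the singular values, and the sizes and signs of the sparse entries, are unrestricted. For $k<n$, independent uniformly distributed $U$ and $V$, which form the random orthogonal model of \cite{CR09}, are $\beta$-generic for an absolute constant $\beta$ \cite[Ch.~5]{Meckes}.

Rotation invariance is not required. For example, let $L^\ast=F_1F_2^T$, where the factors have independent entries that are uniform on $[-1,1]$, or independent centered Gaussian columns with covariances between $I/2$ and $2I$. Condition on the likely event that all singular values of both factors are of order $\sqrt n$. Take polar decompositions $F_i=O_iH_i$ and $H_1H_2=O\Sigma$. Then $(U,V)=(O_1O,O_2)$ is an $O(n^{-1/2})$-Lipschitz function of $(F_1,F_2)$ that commutes with sign changes, so (\ref{eq:generic}) follows from concentration of the factors.

\section{Recovery Guarantees}\label{sec:main}

\begin{theorem}\label{thm:main}
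For every $\beta\ge1$ there are $c,C>0$ with the following property. Assume the signal model and
\begin{align}
\dr_K(\A)\le c,\qquad\ds_S(B)\le c,\qquad k\log n\le cK,\qquad s+\log n\le cS. \label{eq:hyp}
\end{align}
Put $\omega=C\sqrt{k+s/n}$ and $\chi=C\sqrt{\log n+n/S}$. With probability at least $1-n^{-10}$, every pair $x=(L,m)$ satisfies
\begin{align}
\|x-x^\ast\|_2\le\chi\Big(R(x)-R(x^\ast)+\omega\|\Mop(x-x^\ast)\|_2\Big). \label{eq:growth}
\end{align}
On this event, for all noise vectors with $\|\varepsilon\|_2\le\zeta$, every solution $\widehat x$ of (\ref{eq:pcp}) obeys $\|\widehat x-x^\ast\|_2\le2\chi\omega\zeta$. In particular, $x^\ast$ is the unique solution when $\zeta=0$.
\end{theorem}

No hypothesis relates $\A$ to $B$. We record the two cases mentioned in the Introduction, with adjusted constants.

\begin{corollary}\label{cor:cases}
Assume the signal model with $\varepsilon=0$, and let $\dr_K(\A)\le c$ for some $K\ge Ck\log n$. Then (\ref{eq:pcp}) with $\zeta=0$ is exact with probability at least $1-n^{-10}$ in each of the following cases:
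\begin{enumerate}
\item $y=\A(L^\ast+M^\ast)$, and $\ds_S(\A)\le c$ for some $S\ge Cs$;
\item $y=\A L^\ast+m^\ast$ with $p\le n^2$, and each measurement is corrupted with probability $\rho\le c$.
\end{enumerate}
\end{corollary}

In the first case we may assume $S\ge K$, because a matrix with $K$ non-zero entries has rank at most $K$. In the second we take $S=p$, and the rank RIP forces $p\ge n$.

Consequently, any ensemble for which the two RIPs have been proved, by whatever means, inherits a demixing guarantee. For Gaussian operators the count is $p=O(kn\log n+s\log(en^2/s))$. This is smaller than the count in \cite{WGMM13}, although that result covers every incoherent $L^\ast$. The second case says that the ordinary rank RIP already protects generic matrices from a constant fraction of outliers. Uniform results of that kind assume an $\ell_1/\ell_2$ isometry instead \cite{LZSV20}.

We now list the ingredients of the proof. As in \cite{CLMW11}, we build a dual certificate in two parts and reduce to random signs. Let $\sigma\in\{0,\pm1\}^N$ be independent of $(U,V,\Sigma,m^\circ)$, with independent entries that take each of the values $\pm1$ with probability $\rho$. We realize $m^\ast$ by keeping $m^\circ_j$ exactly when $\sigma_j=\operatorname{sign}(m_j^\circ)$, where $\operatorname{sign}(0)=1$. Then $\sigma$ is a subgradient of $\|\cdot\|_1$ at $m^\ast$, and $\Omega:=\operatorname{supp}(\sigma)$ contains the support of $m^\ast$.

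Let $P$ be the orthogonal projection onto the range of $B_\Omega$, and let $Q=I-P$. Let $\PT$ be the orthogonal projection onto $T=\{XV^T+UW^T:X,W\in\R^{n\times k}\}$.

The proof uses a small parameter $\theta>0$. In the lemmas, $C$ denotes constants that depend only on $\beta$. We choose $\theta$ small in terms of $\beta$, and then $c$ small in terms of $\theta$. Since $K\le n$, (\ref{eq:hyp}) forces $n$ to be large. We may therefore assume
\begin{align}
\sqrt{\frac kK}+\sqrt{\frac{\log n}n}\le\eta:=\frac{\theta}{\sqrt{\log n}},\qquad
r:=\Big\lfloor\min\Big\{\frac S2,\frac{\theta^2n}{\log n}\Big\}\Big\rfloor\ge1. \label{eq:params}
\end{align}

\subsection{Incoherence from smoothness}

Incoherence has to be measured relative to $\A$ and $B$. For a subset $\W$ of the unit ball of $\R^p$ and $X\in\R^{n\times k}$, put
\begin{align*}
|X|_\W=\sup_{w\in\W}\max\big\{\|(\A^\ast w)X\|_F,\ \|(\A^\ast w)^TX\|_F\big\}.
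\end{align*}
For all $w\in\W$ and $W\in\R^{n\times k}$ this gives
\begin{align}
\max\big\{|\ip{w}{\A(XW^T)}|,\ |\ip{w}{\A(WX^T)}|\big\}\le|X|_\W\|W\|_F,\qquad
\|\PT\A^\ast w\|_F\le|U|_\W+|V|_\W. \label{eq:use}
\end{align}
Let $\W_1$ be the set of unit vectors that lie in the range of $B_\Omega$, or in the range of some $B_\Gamma$ with $|\Gamma|\le r$. Let $\W_2=\{Qb_j/2:j\le N\}$. The \emph{incoherence norm} is
\begin{align*}
\inc{X}=\|X\|+\theta^{-1}|X|_{\W_1}+\eta^{-1}|X|_{\W_2}.
\end{align*}

\begin{lemma}[Gaussian matrices are incoherent]\label{lem:gauss}
Let $G\in\R^{n\times k}$ have independent $N(0,1/n)$ entries. With probability at least $1-n^{-20}$, the set $\Omega$ satisfies $|\Omega|\le C(s+\log n)\le S/6$ and $\E_G\inc{G}\le C$.
\end{lemma}

We call such a set $\Omega$ \emph{good}. A set of pairs $(U,V)$ is \emph{symmetric} if it is closed and invariant under both $U\mapsto-U$ and $V\mapsto-V$.

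\begin{lemma}[Lipschitz maps are incoherent]\label{lem:lip}
Let $F$ be an odd $\Lambda$-Lipschitz map from a symmetric set $\G$ to a Euclidean space. On the event $(U,V)\in\G$, the vector $F(U,V)$ agrees with a $(\beta\Lambda/\sqrt n)$-subgaussian vector. If $F$ takes values in $\R^{n\times k}$ and $\Omega$ is a fixed good set, then
\begin{align*}
\Prob\big((U,V)\in\G,\ \inc{F(U,V)}>C\Lambda\big)\le n^{-20}.
\end{align*}
\end{lemma}

\subsection{A certificate for the low rank component}

We use the least-squares certificate and its Neumann series, as in \cite{CR09}. There the terms are controlled through the randomness of the operator. Here they are controlled by Lemma \ref{lem:lip}.

\begin{lemma}[Low rank certificate]\label{lem:low}
Fix a good $\Omega$. With probability at least $1-n^{-15}$ over $(U,V)$, the following hold. We have $\inc U,\inc V\le C$. The operator $\Kop=\PT\A^\ast Q\A\PT$ on $T$ satisfies $\|\Kop-I\|\le1/2$. The vector $q_L=Q\A\Kop^{-1}(UV^T)$ satisfies
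\begin{align*}
\PT\A^\ast q_L=UV^T,\qquad B_\Omega^Tq_L=0,\qquad\|\PTp\A^\ast q_L\|\le C\theta,\qquad\|B^Tq_L\|_\infty\le C\theta/\sqrt n.
\end{align*}
\end{lemma}

\subsection{A certificate for the sparse component}

Cand\`es and Tao \cite{CT05} derive a certificate from the sparse RIP by repeatedly correcting the violated constraints. We need the correction to be subgaussian in the signs, and we obtain it by averaging the fixed point of a thresholding map.

\begin{lemma}[Sparse certificate]\label{lem:sparse}
Fix a good $\Omega$ and a pair $(U,V)$ as in Lemma \ref{lem:low}. With probability at least $1-n^{-15}$ over the signs $\sigma_\Omega$, there is a vector $q_M$ with $\|q_M\|_2\le C\sqrt{|\Omega|}$ and
\begin{align*}
\PT\A^\ast q_M=0,\qquad B_\Omega^Tq_M=\sigma_\Omega,\qquad\|\A^\ast(q_M-B\sigma)\|\le C\theta\sqrt n,\qquad\|B_{\Omega^c}^Tq_M\|_\infty\le\tfrac14+C\theta.
\end{align*}
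\end{lemma}

\begin{lemma}[The linear term]\label{lem:linear}
With probability at least $1-n^{-15}$ over $\sigma$, we have $\|\A^\ast B\sigma\|\le\sqrt n/4$.
\end{lemma}

Theorem \ref{thm:main} follows by using $q_L+q_M/\sqrt n$ as a certificate.

\section{An Accelerated First-Order Scheme}\label{sec:alg}

Inequality (\ref{eq:growth}) is a sharpness bound. Such bounds are known to make restarted momentum methods converge linearly \cite{RdA20}. Algorithm \ref{alg} applies this idea to FISTA \cite{BT09}. Each step costs one application of $\Mop$, one of $\Mop^\ast$, and one singular value decomposition.

\begin{algorithm}[t]
\caption{Restarted thresholding with momentum}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $y$, $\Mop$, $\chi$, $\omega$, and bounds $\mu\ge\|\Mop\|$ and $D\ge\|x^\ast\|_2$
\STATE {\bfseries Initialize:} $x^{(0)}\leftarrow0$, $J\leftarrow\lceil8\chi\omega\mu\rceil$
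\FOR{$i=0,1,2,\dots$}
\STATE $a\leftarrow2^{-i}D/(8\chi\omega^2)$, \ $x_0\leftarrow x^{(i)}$, \ $z_1\leftarrow x^{(i)}$, \ $\tau_1\leftarrow1$
\FOR{$j=1,\dots,J$}
\STATE $(L,m)\leftarrow z_j+\mu^{-2}\Mop^\ast(y-\Mop z_j)$
\STATE Form $x_j$ by soft thresholding the singular values of $L$ at $a/\mu^2$ and the entries of $m$ at $a/(\mu^2\sqrt n)$
\STATE $\tau_{j+1}\leftarrow\big(1+\sqrt{1+4\tau_j^2}\big)/2$, \ $z_{j+1}\leftarrow x_j+\frac{\tau_j-1}{\tau_{j+1}}(x_j-x_{j-1})$
\ENDFOR
\STATE $x^{(i+1)}\leftarrow x_J$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
On the event of Theorem \ref{thm:main}, Algorithm \ref{alg} satisfies $\|x^{(i+1)}-x^\ast\|_2\le2^{-i-1}D$ for every $i$ with $2^{-i}D\ge8\chi\omega\|\varepsilon\|_2$. If $B=\A$, $S\ge n$ and $\mu=\|\Mop\|$, then each halving of the error bound takes $O(\sqrt{n\log n})$ steps.
\end{theorem}

The rate does not depend on the condition number of $L^\ast$, and nothing is assumed about the iterates. Algorithm \ref{alg} uses soft thresholding. We make no claim about the hard thresholding iterations of \cite{sparcs,KC12} on generic signals.

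\section{Counterexamples}\label{sec:neg}

In this section $B=\A$ and $\varepsilon=\zeta=0$. The first result concerns the constant matrix, which is as incoherent as possible in the sense of \cite{CLMW11}.

\begin{theorem}\label{thm:neg}
Let $\delta\in(0,1)$, let $n$ be a power of $4$, let $1\le K\le\delta^2n/16$, and put $t=\lceil4K/\delta^2\rceil$. Let $L^\ast$ have all entries equal to $1/n$. There is an operator with $\dr_K(\A)\le\delta$, and with $\ds_S(\A)\le\delta$ for all $S\le\delta^4n^2/48$, such that the following hold.
\begin{enumerate}
\item The restriction of $\A^\ast\A L^\ast$ to some set of $2t$ entries has Frobenius norm at least $\|L^\ast\|_F$.
\item If $M^\ast$ has entries in $\{0,\pm1\}$ and more than $2tn$ of them are non-zero, then $(L^\ast,M^\ast)$ does not solve (\ref{eq:pcp}). This remains true if $1/\sqrt n$ is replaced by any positive weight.
\item Let the support of $M^\ast$ contain each entry independently with probability $\rho\le1/2$, where $\rho^{2t}\ge n^{-1/4}$. With probability at least $1-\exp(-n^{1/4})$, there is a continuum of pairs $(L,M)$ with $\A(L+M)=\A(L^\ast+M^\ast)$, such that $L$ has rank one and entries in $[1/(2n),2/n]$, and $M$ has the same support as $M^\ast$.
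\end{enumerate}
\end{theorem}

Part 1 shows that the separate constants do not control the mixed constant in \cite[Lemma 1]{KC12}. Part 2 applies within the range (\ref{eq:hyp}), so Theorem \ref{thm:main} fails for a fixed incoherent $L^\ast$. For constant $\delta$ and $\rho$, Part 3 applies to all $K$ up to a small multiple of $\log n$. In that range even exact minimization under rank and sparsity constraints cannot single out the signal.

\begin{proposition}\label{prop:log}
For every $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ with the following property. Let $k\le K\le\min\{\sqrt n,\,c_\delta k\log n\}$, and let $\A$ have independent $N(0,1/p)$ entries, where $p=\lceil C_\delta Kn\rceil$. With probability tending to one as $n\to\infty$, we have $\dr_K(\A)\le\delta$ and $\ds_S(\A)\le\delta$ for $S=\lfloor Kn/\log n\rfloor$, yet (\ref{eq:pcp}) recovers no pair of the form $(UV^T,M^\ast)$.
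\end{proposition}

\section{Conclusions}

Two embeddings that are stable for low rank matrices and for sparse vectors separately are automatically compatible on typical signals. They can be incompatible on a fixed incoherent signal. For principal component pursuit with the standard weight, the required rank order is $k\log n$. We do not know whether a tuned weight reduces it to $O(k)$. We have treated only square matrices, and we have not optimized the constant $c$.

\section{Appendix}

Except in the last two subsections, $\delta\le c\le\theta$ denotes the larger of the two isometry constants. We use four standard facts.

\emph{(F1) Consequences of the RIP.} By polarization, $|\ip{\A X}{\A X'}-\ip{X}{X'}|\le\delta\|X\|_F\|X'\|_F$ whenever the ranks of $X$ and $X'$ sum to at most $K$. The same holds for $B$, with support sizes summing to at most $S$. Splitting into orthogonal pieces of rank $K$, or of support size $S$, gives $\|\A\|^2\le4n/K$ and $\|B\|^2\le4N/S$. Testing on rank one matrices gives $\|\A^\ast w\|\le2\|w\|_2$ and $\|\A X\|_2\le2\|X\|_\ast$. In particular, $|X|_\W\le2\|X\|_F$.

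\emph{(F2) Talagrand's comparison inequality} \cite[Sec.~8.6]{Vershynin}. Let $X\in\R^d$ be $a$-subgaussian, let $g\in\R^d$ be standard Gaussian, and let $|\cdot|$ be a seminorm with $|\cdot|\le b\|\cdot\|_2$. Then $|X|\le Ca(\E|g|+bu)$ with probability at least $1-2e^{-u^2}$.

\emph{(F3) Nets} \cite[Sec.~4.4]{Vershynin}. There is a set of at most $81^n$ pairs $(u,v)$ of unit vectors such that $\|Y\|\le2\max u^TYv$ for every $Y\in\R^{n\times n}$.

\emph{(F4) The matrix Chernoff bound} \cite{Tropp12}. For fixed $f_1,\dots,f_N\in\R^d$ with $d\le n^2$, with probability at least $1-n^{-40}$,
\begin{align*}
\Big\|\sum_{j\in\Omega}f_jf_j^T\Big\|\le C\Big(\rho\Big\|\sum_{j\le N}f_jf_j^T\Big\|+\max_j\|f_j\|_2^2\log n\Big).
\end{align*}

\subsection{Proof of Lemma \ref{lem:gauss}}

The bound on $|\Omega|$ is (F4) with $d=1$. Also $\E\|G\|\le1+\sqrt{k/n}\le2$.

Fix $w$ in the unit ball. By (F1), $\E\|(\A^\ast w)G\|_F^2=\frac kn\|\A^\ast w\|_F^2\le4k/K$, and $G\mapsto\|(\A^\ast w)G\|_F$ is $2$-Lipschitz. The same holds with $(\A^\ast w)^T$. Gaussian concentration gives
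\begin{align}
\Prob\Big(|G|_{\{w\}}>2\sqrt{k/K}+2u/\sqrt n\Big)\le2e^{-u^2/2}. \label{eq:single}
\end{align}
Hence $\E|G|_\W\le C\big(\sqrt{k/K}+\sqrt{\log(2|\W|)/n}\big)$ for every finite $\W$. By (\ref{eq:params}), $\E|G|_{\W_2}\le C\eta$ for every $\Omega$.

Next take a $1/2$-net of the unit sphere of the range of each $B_\Gamma$ with $|\Gamma|=r$. These nets have at most $(5N)^r$ points in total, and passing to them loses at most a factor $2$. Since $r\log(5N)\le C\theta^2n$, these ranges contribute at most $C\theta$ to $\E|G|_{\W_1}$.

It remains to treat the unit ball $\W_\Omega$ of the range of $B_\Omega$. Here we reverse the order of conditioning. Let $f_j\in\R^{nk}$ be the vectorization of $(\A^\ast b_j)G$. By (\ref{eq:single}) and concentration of $\|G\|$, with probability at least $1-n^{-40}$ we have $\max_j\|f_j\|_2\le C\eta$ and $\|G\|\le3$. Fix such a $G$. For every $W\in\R^{n\times k}$,
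\begin{align*}
\sum_j\ip{f_j}{W}^2=\|B^T\A(WG^T)\|_2^2\le C\frac NS\|W\|_F^2.
\end{align*}
By (F4), $\|\sum_{j\in\Omega}f_jf_j^T\|\le C(s/S+\eta^2\log n)\le C\theta^2$, except with probability $n^{-40}$. If $|\Omega|\le S$, every $w\in\W_\Omega$ equals $B_\Omega z$ with $\|z\|_2\le2$. Then $\|(\A^\ast w)G\|_F=\|\sum_{j\in\Omega}z_jf_j\|_2\le C\theta$. The transposes are handled in the same way.

Thus $|G|_{\W_\Omega}\le C\theta$, except with probability $Cn^{-40}$ over $(G,\Omega)$. By Markov's inequality, the median of $|G|_{\W_\Omega}$ over $G$ is at most $C\theta$, except with probability $2Cn^{-40}$ over $\Omega$. This function of $G$ is $2$-Lipschitz, so its mean and median differ by at most $C/\sqrt n\le\theta$. \qed

\subsection{Proof of Lemma \ref{lem:lip}}

Say $F$ is odd in $U$. By Kirszbraun's theorem, it has a $\Lambda$-Lipschitz extension $F_1$ to all pairs. The map $\widetilde F(U,V)=\frac12\big(F_1(U,V)-F_1(-U,V)\big)$ is odd and $\Lambda$-Lipschitz, and it equals $F$ on $\G$. Applying (\ref{eq:generic}) to its one-dimensional marginals proves the first claim.

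For the second, note that $\inc X\le5\|X\|_F/\eta$. By (F2) with $u=5\sqrt{\log n}$, except with probability $n^{-20}$,
\begin{align*}
\inc{\widetilde F}\le C\Lambda\Big(\E\inc G+\frac1\eta\sqrt{\frac{\log n}n}\Big)\le C\Lambda.
\end{align*}
The last step uses (\ref{eq:params}) and the goodness of $\Omega$. \qed

\subsection{Proof of Lemma \ref{lem:low}}

Lemma \ref{lem:lip}, applied to the maps $U$ and $V$, shows that the symmetric set $\G_0=\{\inc U\le C,\ \inc V\le C\}$ has probability at least $1-2n^{-20}$. On $\G_0$, (\ref{eq:use}) gives
\begin{align}
\|\PT\A^\ast w\|_F\le C\theta\quad(w\in\W_1),\qquad\|\PT\A^\ast Qb_j\|_F\le C\eta\quad(j\le N). \label{eq:angle}
\end{align}
Put $\Hop=\A^\ast Q\A-I$. If $E$ has rank at most $2k$ and $Z$ has rank at most $4k$, then (F1) gives
\begin{align}
|\ip{E}{\Hop Z}|\le\big(\delta\|Z\|_F+2\|P\A Z\|_2\big)\|E\|_F. \label{eq:H}
\end{align}
By (\ref{eq:angle}), $\|P\A Z\|_2\le C\theta\|Z\|_F$ for $Z\in T$. Hence $\|\Kop-I\|\le C\theta\le1/2$ on $\G_0$. The two equalities in the lemma now follow from the definition of $q_L$.

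We have $\Kop^{-1}(UV^T)=\sum_{t\ge0}Z_t$, where
\begin{align*}
Z_0=UV^T,\qquad Y_t=\Hop Z_t,\qquad Z_{t+1}=-\PT Y_t.
\end{align*}
Write $Z_t=X_tV^T+UW_t^T$, with $X_0=U$, $W_0=0$ and
\begin{align}
X_{t+1}=-Y_tV,\qquad W_{t+1}=-(I-VV^T)Y_t^TU. \label{eq:rec}
\end{align}
The matrices $Z_t$ and $Y_t$ are odd in each of $U$ and $V$. The factor $X_t$ is odd in $U$ and even in $V$, and the reverse holds for $W_t$. All sets defined below are therefore symmetric.

\emph{Claim.} There are symmetric sets $\G_0\supseteq\G_1\supseteq\cdots$, with $\Prob(\G_t\setminus\G_{t+1})\le4n^{-20}$, such that $X_t$ and $W_t$ are $2^{-t}$-Lipschitz on $\G_t$, and on $\G_{t+1}$
\begin{align}
\|Y_t\|\le C\theta2^{-t},\qquad\|B^TQ\A Z_t\|_\infty\le C\theta2^{-t}/\sqrt n. \label{eq:claim}
\end{align}
The constant does not depend on $t$.

The Lipschitz property is clear for $t=0$. Assume it for $t$, and put $\Lambda=2^{-t}$.

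\emph{Step 1: the factors are incoherent.} By Lemma \ref{lem:lip}, the subset $\G'\subseteq\G_t$ on which $\inc{X_t},\inc{W_t}\le C\Lambda$ omits probability at most $2n^{-20}$.

\emph{Step 2: the image of $Z_t$ varies slowly.} Take two points of $\G'$ at distance $d$, and mark the quantities at the second point by primes. Then
\begin{align*}
Z_t-Z_t'=(X_t-X_t')V^T+X_t'(V-V')^T+U(W_t-W_t')^T+(U-U')W_t'^T.
\end{align*}
In each product, one factor has incoherence norm at most $C$ and the other has Frobenius norm at most $\Lambda d$, or else these bounds are $C\Lambda$ and $d$. By (\ref{eq:use}),
\begin{align}
\|Z_t-Z_t'\|_F\le C\Lambda d,\qquad\|P\A(Z_t-Z_t')\|_2\le C\theta\Lambda d,\qquad|\ip{Qb_j}{\A(Z_t-Z_t')}|\le C\eta\Lambda d. \label{eq:diff}
\end{align}
Since $Z_t-Z_t'$ has rank at most $4k$, (\ref{eq:H}) gives
\begin{align}
|\ip{E}{Y_t-Y_t'}|\le C\theta\Lambda d\,\|E\|_F\qquad\text{whenever }\operatorname{rank}(E)\le2k. \label{eq:Ydiff}
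\end{align}

\emph{Step 3: concentration.} For unit vectors $u,v$, the function $u^TY_tv$ is odd, and it is $C\theta\Lambda$-Lipschitz on $\G'$ by (\ref{eq:Ydiff}). By the first part of Lemma \ref{lem:lip}, the subset of $\G'$ on which it exceeds $C\theta\Lambda$, for a larger $C$, has probability at most $2e^{-6n}$. By (F3), the first bound in (\ref{eq:claim}) fails on a subset of probability at most $2e^{-n}\le n^{-20}$.

Likewise, $\ip{Qb_j}{\A Z_t}$ is odd, and it is $C\eta\Lambda$-Lipschitz on $\G'$ by (\ref{eq:diff}). Its absolute value exceeds $C\eta\Lambda\sqrt{\log n/n}=C\theta\Lambda/\sqrt n$ on a subset of probability at most $n^{-22}$. A union bound over $j\le n^2$ gives the second bound in (\ref{eq:claim}). Let $\G_{t+1}$ be the subset of $\G'$ on which (\ref{eq:claim}) holds.

\emph{Step 4: the next Lipschitz constant.} Take two points of $\G_{t+1}$ at distance $d$. Choosing $E=WV^T$ and $E=UW^T$ in (\ref{eq:Ydiff}), with $W$ arbitrary, bounds both $\|(Y_t-Y_t')V\|_F$ and $\|(Y_t-Y_t')^TU\|_F$ by $C\theta\Lambda d$. Also $\|VV^T-V'V'^T\|_F\le2d$. By (\ref{eq:rec}),
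\begin{align*}
\max\big\{\|X_{t+1}-X_{t+1}'\|_F,\ \|W_{t+1}-W_{t+1}'\|_F\big\}\le C\theta\Lambda d+3\|Y_t'\|d\le C\theta\Lambda d\le\Lambda d/2
\end{align*}
when $\theta$ is small. This proves the claim.

Let $t_0=\lceil3\log_2n\rceil$. The set $\G_{t_0}$ has probability at least $1-n^{-15}$. On it, the tail $\overline Z=\sum_{t\ge t_0}Z_t\in T$ has Frobenius norm at most $2^{1-t_0}\sqrt k\le\theta/\sqrt n$. By (F1) and (\ref{eq:H}), both $\|\Hop\overline Z\|$ and $\|B^TQ\A\overline Z\|_\infty$ are at most $C\theta/\sqrt n$. Finally,
\begin{align*}
\PTp\A^\ast q_L=\PTp\Big(\sum_{t<t_0}Y_t+\Hop\overline Z\Big),\qquad B^Tq_L=\sum_{t<t_0}B^TQ\A Z_t+B^TQ\A\overline Z.
\end{align*}
The projection $\PTp$ does not increase the spectral norm, so summing (\ref{eq:claim}) completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:sparse}}

Put $\nu=|\Omega|$. If $\nu=0$, take $q_M=0$. Otherwise let $\phi:\R^N\to\R^N$ act as the identity on the coordinates in $\Omega$, and by soft thresholding at level $1/8$ on the others. For $\xi\in[-1,1]^\Omega$, extended by zero, consider
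\begin{align*}
f_\xi(z)=\xi+\phi\big((I-B^TB)z\big)\quad\text{on}\quad\mathcal Z=\big\{z:\|z\|_2\le2\sqrt\nu,\ |\operatorname{supp}(z)\setminus\Omega|\le\nu\big\}.
\end{align*}
Since $6\nu\le S$, (F1) shows that any $3\nu$ coordinates of $(I-B^TB)z$ have norm at most $\delta\|z\|_2$, provided $z$ has at most $3\nu$ non-zero entries.

Let $z\in\mathcal Z$. As $\delta\le1/16$, fewer than $\nu$ coordinates of $(I-B^TB)z$ exceed $1/8$ in absolute value. So $f_\xi(z)$ has at most $\nu$ non-zero entries outside $\Omega$, and its norm is at most $\sqrt\nu+2\delta\sqrt\nu$. Thus $f_\xi$ maps the closed set $\mathcal Z$ into itself. Moreover, for $z,z'\in\mathcal Z$,
\begin{align}
\big\|(f_\xi(z)-\xi)-(f_{\xi'}(z')-\xi')\big\|_2\le\delta\|z-z'\|_2, \label{eq:contract}
\end{align}
because the vector on the left is supported on at most $3\nu$ coordinates and $\phi$ is $1$-Lipschitz in each coordinate.

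Hence $f_\xi$ has a unique fixed point $z(\xi)\in\mathcal Z$, and uniqueness gives $z(-\xi)=-z(\xi)$. The fixed point equation implies
\begin{align*}
B_\Omega^TBz(\xi)=\xi,\qquad\|B_{\Omega^c}^TBz(\xi)\|_\infty\le1/8.
\end{align*}
By (\ref{eq:contract}), $z(\xi)-\xi$ is $2\delta$-Lipschitz in $\xi$. By the RIP, $B(z(\xi)-\xi)$ is $4\delta$-Lipschitz.

Now let $\xi$ be uniform on the cube, with sign vector $\sigma_\Omega$, so that $\E[\xi\mid\sigma]=\sigma/2$. Define $q_0=2\E[Bz(\xi)\mid\sigma]$. Then
\begin{align*}
B_\Omega^Tq_0=\sigma_\Omega,\qquad\|B_{\Omega^c}^Tq_0\|_\infty\le1/4,\qquad\|q_0\|_2\le8\sqrt\nu.
\end{align*}
The uniform measure on the cube has Gaussian concentration for Lipschitz functions \cite[Sec.~5.2]{Vershynin}. The centered vector $B(z(\xi)-\xi)$ is therefore $C\delta$-subgaussian. By Jensen's inequality, so is $v:=q_0-B\sigma$, with a larger $C$. Since $\|B_\Omega\|\le2$, it follows that $q_0$ is $C$-subgaussian.

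Put $\Pi=Q\A\Kop^{-1}\PT\A^\ast$ and $q_M=q_0-\Pi q_0$. The matrix $\Pi$ does not depend on the signs. It satisfies $\PT\A^\ast\Pi=\PT\A^\ast$ and $B_\Omega^T\Pi=0$, which give the two equalities. By the RIP and (\ref{eq:angle}),
\begin{align*}
\|\Pi\|\le C,\qquad\|\Pi B_\Omega\|\le C\theta,\qquad\|\Pi^Tb_j\|_2\le C\eta.
\end{align*}
The first bound gives $\|q_M\|_2\le C\sqrt\nu$. The first two show that $q_M-B\sigma=(I-\Pi)v-\Pi B_\Omega\sigma_\Omega$ is $C\theta$-subgaussian. By (F1) and (F3), $\|\A^\ast(q_M-B\sigma)\|\le C\theta\sqrt n$, except with probability $2e^{-n}$. The third bound gives $\max_j|\ip{b_j}{\Pi q_0}|\le C\eta\sqrt{\log n}=C\theta$, except with probability $n^{-20}$. \qed

\subsection{Proof of Lemma \ref{lem:linear}}

Let $D_0=128^2$. If $S\le D_0n$, then for every good $\Omega$ and small $c$,
\begin{align*}
\|\A^\ast B\sigma\|\le4\sqrt{|\Omega|}\le C\sqrt{cD_0n}\le\sqrt n/4.
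\end{align*}

Suppose $S>D_0n$. Put $\psi(x)=\log\E e^{x\sigma_1}=\log\big(1+2\rho(\cosh x-1)\big)$ and $\alpha(\rho)=\sup_{x\ne0}\psi(x)/x^2$. Since $\psi(x)\le\min\{|x|,\,2\rho(\cosh x-1)\}$, we have $\alpha(\rho)\to0$ as $\rho\to0$, and $\psi(x)\le2\rho x^2$ for $|x|\le1$. Note that $\rho\le s/S\le c$.

Fix unit vectors $u,v$, and put $z=B^T\A(uv^T)$. The $S$ largest coordinates of $z$ have norm at most $2$, so every other coordinate is at most $2/\sqrt S$ in absolute value. With $\lambda=\sqrt{D_0n}/2$, these other coordinates satisfy $\lambda|z_j|\le1$. Therefore, for small $c$,
\begin{align*}
\log\E e^{\lambda\ip\sigma z}\le4\lambda^2\alpha(\rho)+2\rho N\frac{4\lambda^2}S=D_0n\Big(\alpha(\rho)+\frac{2s}S\Big)\le n.
\end{align*}
Hence $\Prob(\ip\sigma z>\sqrt n/8)\le e^{n-8n}$. Since $\ip\sigma z=u^T(\A^\ast B\sigma)v$, (F3) completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}

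The events of Lemmas \ref{lem:gauss}, \ref{lem:low}, \ref{lem:sparse} and \ref{lem:linear} hold together with probability at least $1-n^{-10}$. For small $\theta$, the vector $q=q_L+q_M/\sqrt n$ then satisfies $\|q\|_2\le C\sqrt{k+s/n}$ and
\begin{align*}
\PT\A^\ast q=UV^T,\qquad\|\PTp\A^\ast q\|\le\frac12,\qquad B_\Omega^Tq=\frac{\sigma_\Omega}{\sqrt n},\qquad\|B_{\Omega^c}^Tq\|_\infty\le\frac1{2\sqrt n}.
\end{align*}
Write $x-x^\ast=(Z,h)$ and $e=\A Z+Bh$, and put $\Delta=\|\PTp Z\|_\ast+\|h_{\Omega^c}\|_1/\sqrt n$. The subgradient inequalities for the two norms give
\begin{align}
R(x)-R(x^\ast)\ge\ip{UV^T}Z+\frac{\ip\sigma h}{\sqrt n}+\Delta\ge\ip qe+\frac\Delta2. \label{eq:sub}
\end{align}

Split $h_{\Omega^c}=h_1+h_2$, where $h_1$ keeps the $r$ entries of largest absolute value. Cut $h_2$ into consecutive blocks of size $r$, in decreasing order of absolute value. The Euclidean norms of these blocks sum to at most $\|h_{\Omega^c}\|_1/\sqrt r$. Hence $\|h_2\|_2$ and $\|Bh_2\|_2$ are both at most $2\sqrt{n/r}\,\Delta$.

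The vector $h_0=h_\Omega+h_1$ has at most $S$ non-zero entries. Both $Bh_\Omega$ and $Bh_1$ are multiples of elements of $\W_1$. So (\ref{eq:angle}) gives $|\ip{\A\PT Z}{Bh_0}|\le C\theta\|\PT Z\|_F\|h_0\|_2$. Together with the two RIPs, this yields
\begin{align*}
\|(\PT Z,h_0)\|_2\le2\|\A\PT Z+Bh_0\|_2=2\|e-\A\PTp Z-Bh_2\|_2\le2\|e\|_2+C\sqrt{n/r}\,\Delta.
\end{align*}
It follows that $\|x-x^\ast\|_2\le C\sqrt{n/r}\,(\|e\|_2+\Delta/2)$.

Now $\theta$ is fixed, so $C\sqrt{n/r}\le\chi$ and $\|q\|_2+1\le\omega$ for a suitable constant in the theorem. By (\ref{eq:sub}), $\|e\|_2+\Delta/2\le R(x)-R(x^\ast)+\omega\|e\|_2$. This proves (\ref{eq:growth}). A solution of (\ref{eq:pcp}) has $R(\widehat x)\le R(x^\ast)$ and $\|\Mop(\widehat x-x^\ast)\|_2\le2\zeta$, which gives the remaining claims. \qed

\subsection{Proof of Theorem \ref{thm:alg}}

Put $D_i=2^{-i}D$ and assume $\|x^{(i)}-x^\ast\|_2\le D_i$, which holds for $i=0$. Stage $i$ runs FISTA with constant step on $F(x)=\frac12\|y-\Mop x\|_2^2+aR(x)$. For a constant step, the proof of \cite[Theorem 4.4]{BT09} applies to any comparison point. It gives
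\begin{align*}
F(x_J)-F(x^\ast)\le2\mu^2D_i^2/J^2.
\end{align*}
The hypothesis on $i$ says that $\|\varepsilon\|_2\le a\omega$. With $b=\|y-\Mop x_J\|_2$, we have $\|\Mop(x_J-x^\ast)\|_2\le b+a\omega$ and $\omega b\le b^2/(2a)+a\omega^2/2$. Substituting in (\ref{eq:growth}),
\begin{align*}
\|x_J-x^\ast\|_2\le\chi\Big(\frac{F(x_J)-F(x^\ast)}a+2a\omega^2\Big)\le\frac{16\chi^2\omega^2\mu^2}{J^2}D_i+\frac{D_i}4\le\frac{D_i}2.
\end{align*}
This completes the induction. If $B=\A$, then (F1) gives $\|\Mop\|^2=2\|\A\|^2\le8\min\{n/K,\,n^2/S\}$. By (\ref{eq:hyp}), $\|\Mop\|^2\omega^2=O(n)$. For $S\ge n$ we have $\chi=O(\sqrt{\log n})$, and the bound on $J$ follows. \qed

\subsection{Proof of Theorem \ref{thm:neg}}

Identify the $n$ coordinates with $\mathbb F^2$, where $\mathbb F$ is the field with $\sqrt n$ elements. Let $w_1,\dots,w_{\sqrt n}$ be the normalized additive characters indexed by the points $(\gamma,\gamma^3)$, $\gamma\in\mathbb F$. They are orthonormal with entries $\pm n^{-1/2}$, and we take $w_1=u$ to be the constant one. Four such points sum to zero only if they are equal in pairs. Consequently, every unit vector $w$ in the span of the $w_j$ has $\|w\|_4^4\le3/n$.

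Let $J=\min\{\sqrt n,\lfloor n/(2t)\rfloor\}\ge1$, and choose disjoint sets $I_1,\dots,I_J\subseteq\{1,\dots,n/2\}$ of size $t$. With $e_i$ the standard basis vectors, put
\begin{align*}
F_j=uw_j^T,\qquad D_j=\frac1{\sqrt{2t}}\sum_{i\in I_j}(e_{2i}-e_{2i-1})e_i^T,\qquad\A X=X+\sum_{j\le J}\ip{D_j}X(F_j-D_j).
\end{align*}
Since $u^TD_j=0$, the $2J$ matrices $F_j,D_j$ are orthonormal. Hence $\A D_j=\A F_j=F_j$, and
\begin{align*}
\|\A X\|_F^2-\|X\|_F^2=2\sum_j\ip{D_j}X\ip{F_j}X.
\end{align*}
Let $\|X\|_F=1$, and let $z\in\R^J$ be a unit vector. We have $\|\sum_jz_jD_j\|\le t^{-1/2}$. So if $X$ has rank at most $K$, the vector $(\ip{D_j}X)_j$ has norm at most $\sqrt{K/t}\le\delta/2$. The entrywise $\ell_4$ norm of $\sum_jz_jF_j$ is at most $(3/n^2)^{1/4}$. So if $X$ has at most $S$ non-zero entries, H\"older's inequality bounds the norm of $(\ip{F_j}X)_j$ by $(3S/n^2)^{1/4}\le\delta/2$. Both isometry bounds follow from the Cauchy--Schwarz inequality.

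\emph{Part 1.} We have $L^\ast=F_1$, so $\ip{D_1}{\A^\ast\A L^\ast}=1$. The matrix $D_1$ has unit norm and $2t$ non-zero entries.

\emph{Part 2.} Let $M^\ast$ have $\nu>2tn$ non-zero entries, and let $\lambda$ be the weight. The objective at the true pair is $1+\lambda\nu$. If $\lambda<1/\sqrt{2t}$, the feasible pair $(0,M^\ast+D_1)$ has objective at most $\lambda\sqrt{2t}+\lambda\nu<1+\lambda\nu$. Otherwise $\lambda>\sqrt{n/\nu}$, and the feasible pair $(L^\ast+M^\ast,0)$ has objective at most $1+\sqrt{n\nu}<1+\lambda\nu$.

\emph{Part 3.} The assumption gives $2t\le\frac14\log_2n$, so $J=\sqrt n$. The supports of the $D_j$ are disjoint. The probability that none of them lies in the support of $M^\ast$ is therefore $(1-\rho^{2t})^J\le\exp(-n^{1/4})$. If the support of $D_j$ does, then the pairs $\big(u(u+aw_j)^T,\ M^\ast-aD_j\big)$ have the stated properties for all sufficiently small $|a|$. \qed

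\subsection{Proof of Proposition \ref{prop:log}}

For large $C_\delta$, the two isometry bounds are the standard ones for Gaussian operators \cite{CP11}, \cite[Ch.~9]{FR13}. We also use the $\ell_1$ quotient property \cite{Woj10}, \cite[Ch.~11]{FR13}. It states that, for $n^2\ge2p$ and with probability $1-e^{-\Omega(p)}$, every $v\in\R^p$ equals $\A M$ for some $M$ with
\begin{align*}
\|M\|_1\le C\sqrt{p/\log(en^2/p)}\,\|v\|_2.
\end{align*}
Apply this to $v=\A(UV^T)$, which has norm at most $2\sqrt k$. Since $K\le\sqrt n$, for large $n$ we obtain
\begin{align*}
\|M\|_1/\sqrt n\le C\sqrt{C_\delta kK/\log n}<k=\|UV^T\|_\ast
\end{align*}
when $c_\delta$ is small. The feasible pair $(0,M^\ast+M)$ thus has a smaller objective than $(UV^T,M^\ast)$. \qed

\end{document}
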